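\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand*\dd{\mathop{}\!\mathrm{d}}
\newcommand{\bF}{\bar F}
\newcommand{\bG}{\bar G}
\newcommand{\bH}{\bar H}
\newcommand{\tp}{\tilde\varphi}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{An elementary proof of the decomposition of extreme Kaplan--Meier integrals with random covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Product-limit integrals of the largest observations in a censored, heavy-tailed sample with covariates are considered. Bladt and {\O}hlenschl{\ae}ger decomposed such integrals into exchangeable sums and a negligible remainder. A short proof of their theorem is given. The remainder is written down exactly by integration by parts, and its second moment is bounded by one explicit integral, at every sample size and threshold. No expansion of the weights, U-statistic or empirical process is involved. The proof also yields a polynomial rate in mean square, uniformly in the threshold. Some conventions that are tacit in the original statement are made explicit, and examples show that the statement fails without them.
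\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 62G32; secondary 62N02, 62E20.

\noindent\textbf{Keywords and phrases:} censored extremes, Kaplan--Meier integrals, random covariates, exchangeable decomposition, finite-sample bounds.

\tableofcontents

\section{Introduction}

Large insurance claims that are still open, and long lifetimes that outlast a medical study, are observations which are both extreme and censored. They usually come with covariates, and one wishes to know which covariates produce them. Many estimators suited to this question are integrals with respect to the Kaplan--Meier estimator of the $k$ largest observations. The weights in these integrals depend on one another, so their asymptotic theory starts by replacing the integral with an average of conditionally independent terms.

This paper gives a simple proof that the replacement is valid. The result is the main theorem of Bladt and {\O}hlenschl{\ae}ger \cite[Theorem 1]{BO}, which extends the decomposition of Bladt and Rodionov \cite{BR} to random covariates. Both papers adapt the method of Stute \cite{stute,stute-co}. There, the weights are written in exponential form and expanded, U-statistics of orders two and three are projected, and several error terms are estimated in turn. This settles integrands of bounded support. A second argument removes that restriction, and each step must be followed as the threshold grows.

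For a fixed distribution without covariates, a more direct route is due to Akritas \cite{akritas}. It combines the martingale methods of Gill \cite{gill80,gill83} with the identities of Ritov and Wellner \cite{RW} and Efron and Johnstone \cite{EJ}. We borrow two things from that line of work: the exact representation of a Kaplan--Meier integral, and the variance identity, which we use in weighted form. Both are rederived here with covariates. The limit theorem of \cite{akritas} cannot simply be applied, since in the extreme setting the distribution changes with the threshold.

Our contribution is to replace the asymptotic analysis of the weights by an elementary observation. Let $K$ be the Kaplan--Meier survival function and $R$ the number at risk. The ratios $K^2/(R+1)$ and $K^2/((R+1)(R+2))$ change by simple factors at each observation, so their means obey linear differential inequalities. This leads to a finite-sample bound on the remainder with a universal constant. Extreme value theory then enters only to estimate one deterministic integral. In particular, the proof needs no maximal inequality, no consistency of the product-limit estimator, and no limit for the covariate distribution. Apart from calculus, it takes for granted only the conditional law of upper order statistics and Potter's bounds for a single function.

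Several other works are related. Exact moments of the Kaplan--Meier estimator under proportional hazards were computed in \cite{CHL}, and mean-square inequalities were obtained from martingales and Gronwall's inequality in \cite{yang}. The martingale approach was carried to double integrals in \cite{FR}. For censored extremes (see \cite{EFG} for early work), an empirical process treatment without covariates is given in \cite{BO2}; it imposes bias conditions, and its analysis of the Hill estimator relies on \cite{BR} in the far tail. Heteroscedastic and multivariate versions of the problem are studied in \cite{BH,bladt}. We have not found our finite-sample bound in the literature.

Section \ref{sec:pre} fixes the model, Section \ref{sec:main} states the results, and Section \ref{sec:conc} concludes. Appendix \ref{sec:potter} contains the one tail estimate that we need, and Appendix \ref{sec:proofs} the proofs. Appendix \ref{sec:edge} treats a boundary value of the tail indices and gives the counterexamples.

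\section{Preliminaries}\label{sec:pre}

\subsection{Notation and setting}

Let $Y$ be a real response, $X\in\mathcal X\subset\mathbb R^d$ a covariate, and $C$ a censoring variable independent of $(X,Y)$.\footnote{The first relation in \cite[(2.1)]{BO} is not needed. We read it as $\pr(Y\le C\mid X,Y)=\pr(Y\le C\mid Y)$, as in \cite{stute-co}, and it then follows from independence.} The data are $n$ independent copies of $(X,Z,\delta)$, where $Z=\min\{Y,C\}$ and $\delta=1\{Y\le C\}$. Write $\bF$, $\bG$ and $\bH=\bF\bG$ for the survival functions of $Y$, $C$ and $Z$. We take $\bF$ and $\bG$ to be eventually continuous. This is explicit in \cite{BR}, and in \cite{BO} it underlies the conditional representation recalled below. Thresholds $t>0$ always lie beyond the discontinuities.

Let $Z_{1,n}\le\dots\le Z_{n,n}$ be the order statistics, with concomitants $X_{[i,n]}$ and $\delta_{[i,n]}$, and let $k=k_n\to\infty$ with $k/n\to0$. The extreme Kaplan--Meier integral of a measurable function $\varphi$ is
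\[
S_{k,n}(\varphi)=\sum_{i=1}^k W_{ik}\,\varphi\Big(X_{[n-i+1,n]},\frac{Z_{n-i+1,n}}{Z_{n-k,n}}\Big),
\qquad
W_{ik}=\frac{\delta_{[n-i+1,n]}}{i}\prod_{j=i+1}^k\Big(1-\frac{\delta_{[n-j+1,n]}}{j}\Big).
\]

Denote by $F^t$ the law of $(X,Y/t)$ given $Y>t$, and by $G^t$ that of $C/t$ given $C>t$. For $y\ge1$ put $\bF^t(y)=\bF(ty)/\bF(t)$, and define $\bG^t$ and $\bH^t$ likewise. Given $Z>t$, the pair $(X,Y/t)$ and the variable $C/t$ are still independent, with laws $F^t$ and $G^t$. We write $\pr_t$ and $\E_t$ for probability and expectation given $Z_{n-k,n}=t$. By the Markov property of order statistics, under $\pr_t$ the $k$ largest observations, rescaled by $t$ and listed in random order, form an i.i.d.\ sample
\begin{equation}\label{eq:sample}
(X_i^*,V_i^*,\delta_i^*)\sim\mathcal L(X,Z/t,\delta\mid Z>t),\qquad i=1,\dots,k.
\end{equation}
Its censored and uncensored parts have the subdistributions $H^{0,t}(\dd v)=\bF^t(v)G^t(\dd v)$ and $H^{11,t}(\dd x,\dd w)=\bG^t(w)F^t(\dd x,\dd w)$. The tail versions of Stute's functions are
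\begin{gather*}
\gamma_0^t(y)=\exp\Big\{\int_1^y\frac{H^{0,t}(\dd v)}{\bH^t(v)}\Big\},\qquad
\gamma_1^t(y)=\frac1{\bH^t(y)}\int_{w>y}\varphi(x,w)\gamma_0^t(w)\,H^{11,t}(\dd x,\dd w),\\
\gamma_2^t(y)=\iint\frac{1\{v<y,\,v<w\}\varphi(x,w)\gamma_0^t(w)}{\bH^t(v)^2}\,H^{0,t}(\dd v)\,H^{11,t}(\dd x,\dd w).
\end{gather*}
Our object of study is the remainder, with $t=Z_{n-k,n}$,
\begin{equation}\label{eq:r}
r_{k,n}=S_{k,n}(\varphi)-\frac1k\sum_{i=1}^k\Big\{\varphi(X_i^*,V_i^*)\gamma_0^t(V_i^*)\delta_i^*+\gamma_1^t(V_i^*)(1-\delta_i^*)-\gamma_2^t(V_i^*)\Big\}.
\end{equation}

\subsection{Extreme value theory}

The function $\bG$ is regularly varying with index $-1/\gamma_G<0$. Each conditional tail $\bF_x(y)=\pr(Y>y\mid X=x)$ is regularly varying with index $-1/\gamma_F(x)$, where $0<\gamma_F(x)\le\gamma_F^U<\infty$. We abbreviate
\[
\alpha_F=1/\gamma_F^U,\qquad \alpha_G=1/\gamma_G,\qquad \beta=\alpha_G-\alpha_F .
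\]
Potter's bounds \cite[Proposition B.1.9]{dehaan} state that, for each $\kappa>0$ and all large $t$,
\begin{equation}\label{eq:potterG}
\tfrac12w^{-\alpha_G-\kappa}\le\bG^t(w)\le2w^{-\alpha_G+\kappa},\qquad w\ge1.
\end{equation}
Uniformity in the covariate is expressed through $U_x(s)=\inf\{y:\bF_x(y)\le1/s\}$, $s>1$.

\begin{condition}[Uniform Karamata representation]\label{cond:U}
We have
\[
U_x(s)=c(x,s)\exp\Big\{\int_1^s\eta(x,u)\frac{\dd u}{u}\Big\},
\]
where $c(x,s)\to c(x)$ and $\eta(x,s)\to\gamma_F(x)$ uniformly in $x$ as $s\to\infty$. The scales do not degenerate, in the sense that
\begin{equation}\label{eq:scales}
\inf_x c(x)>0\qquad\text{and}\qquad\lim_{t\to\infty}\sup_x\bF_x(t)=0.
\end{equation}
\end{condition}

For instance, \eqref{eq:scales} holds if $\eta$ is bounded and $c(x)$ is bounded away from zero and infinity.

\section{Main results}\label{sec:main}

The integrand is subject to the moment condition of \cite{BO}.

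\begin{condition}[Finite moment]\label{cond:phi}
There are $\varepsilon>0$ and a continuous monotone function $\hat\varphi$ on $[1,\infty)$ such that $|\varphi(x,w)|\le\hat\varphi(w)$ and
\[
\int_1^\infty\hat\varphi(w)^{2+\varepsilon}\,w^{\beta-1+\varepsilon}\dd w<\infty.
\]
\end{condition}

\begin{theorem}[Main decomposition]\label{thm:main}
Assume Conditions \ref{cond:U} and \ref{cond:phi}, with $\beta\le2$. Then, for every $\epsilon>0$,
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\limsup_{t\to\infty}\pr\big(|k^{1/2}r_{k,n}|>\epsilon\mid Z_{n-k,n}=t\big)=0.
\end{equation}
If $\beta<2$, there are moreover positive constants $\kappa$, $M$ and $t_0$ such that
\begin{equation}\label{eq:rate}
\sup_{t\ge t_0}\E_t\big[k\,r_{k,n}^2\big]\le Mk^{-\kappa},\qquad 1\le k<n.
\end{equation}
Both conclusions hold for every $\beta$ if the power $2+\varepsilon$ in Condition \ref{cond:phi} is replaced by $2$.
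\end{theorem}

Relation \eqref{eq:main} is the conclusion of \cite[Theorem 1]{BO}. The bound \eqref{eq:rate} is stronger. Since $Z_{n-k,n}\to\infty$ in probability, it also gives $k^{1/2}r_{k,n}\to0$ in probability without conditioning.

\begin{remark}[Comparison of hypotheses]\label{rem:hyp}
Neither \eqref{eq:scales} nor $\beta\le2$ is printed in the statement in \cite{BO}. Appendix \ref{sec:counter} shows that the statement is false if either half of \eqref{eq:scales} is dropped, and false for each $\beta>2$. These provisos only record what the original proof uses.

The first half of \eqref{eq:scales} is a hypothesis of the uniform Potter bounds in \cite[Appendix A]{BO}. The second half is what allows those bounds to be applied at the levels $1/\bF_x(t)$ for all $x$ at once. As for $\beta$, Condition \ref{cond:phi} forces $\beta<0$ unless the envelope tends to zero, and $\beta<0$ is the regime intended in \cite[Section 5.1.2]{BO}. For envelopes tending to zero the power $2+\varepsilon$ can be a weaker requirement than the power $2$. The proof in \cite{BO} works with the power $2$, a case which Theorem \ref{thm:main} covers for all $\beta$.
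\end{remark}

The decomposition follows from an inequality in which regular variation plays no part.

\begin{theorem}[Finite-sample bound]\label{thm:bound}
If $\varphi$ is $F^t$-integrable and $1\le k<n$, then
\[
\E_t\big[k\,r_{k,n}^2\big]\le12\int\varphi(x,w)^2g_k^t(w)\,F^t(\dd x,\dd w),
\qquad
g_k^t=\frac1{\bG^t}\min\Big\{1,\frac1{k\bH^t}\Big\}.
\]
\end{theorem}

The integral is the usual second moment $\int(\varphi^2/\bG^t)\dd F^t$, discounted at each level by the expected number at risk whenever that number exceeds one.

\section{Conclusion and outlook}\label{sec:conc}

We have reduced the decomposition of extreme Kaplan--Meier integrals to a finite-sample inequality and a bound on the marginal tail of the response. The covariates cause no extra work in the inequality, because the weights do not depend on them.

The proof of Theorem \ref{thm:bound} applies to any independently censored sample with continuous, positive survival functions. For a fixed such model, dominated convergence therefore gives Stute's representation in mean square as soon as $\E[\varphi(X,Y)^2/\bG(Y)]<\infty$. The same inequality may be of use in the other max-domains of attraction, and for integrands that vary with $n$, two directions proposed in \cite{BO}.

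\appendix

\section{A marginal Potter bound}\label{sec:potter}

Condition \ref{cond:U} is used only through the following estimate.

\begin{lemma}[Marginal tail]\label{lem:potter}
Under Condition \ref{cond:U}, for each $\kappa>0$ and all large $t$,
\[
\bF^t(w)\le(w/2)^{-1/(\gamma_F^U+\kappa)},\qquad w\ge1.
\]
\end{lemma}

\begin{proof}
The representation and $\inf_xc(x)>0$ give an $s_0>1$ such that $U_x(sy)\le2y^{\gamma_F^U+\kappa}U_x(s)$ for all $x$, $s\ge s_0$ and $y\ge1$. Let $t$ be so large that $\sup_x\bF_x(t)\le1/s_0$. The claim is trivial for $w<2$. For $w\ge2$ take $s=1/\bF_x(t)$ and $y=(w/2)^{1/(\gamma_F^U+\kappa)}$. Then $U_x(s)\le t$, so $U_x(sy)\le tw$, which means that $\bF_x(tw)\le1/(sy)=\bF_x(t)/y$. Integrate over the law of $X$.
\end{proof}

\section{Proof of main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:bound} (finite-sample bound)}

Fix $t$ and $k$. We work with the i.i.d.\ sample \eqref{eq:sample} and drop the stars and the indices $t,k,n$. Thus $\bF$ and $\bG$ are positive and continuous on $[1,\infty)$ and equal to one at $1$, and almost surely there are no ties. Introduce the hazard measures
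\[
\Lambda_F(\dd x,\dd s)=F(\dd x,\dd s)/\bF(s),\qquad\Lambda_G(\dd s)=G(\dd s)/\bG(s).
\]
Limits of integration refer to $s$, and $x$ is always integrated out. Put
\[
R(s)=\#\{i:V_i\ge s\},\qquad K(s)=\prod_{i:V_i<s}\Big(1-\frac{\delta_i}{R(V_i)}\Big),\qquad\omega(s)=\frac1{k\bG(s)} .
\]
An uncensored observation at $s$ has Kaplan--Meier weight $K(s)/R(s)$, and $\omega(s)$ is the deterministic counterpart of this weight. Their difference is $D=K/R-\omega$, with $D=0$ where $R=0$.

Call $h(x,s)$ \emph{predictable} if it is a measurable function of $x$, $s$ and the list of observations with $V_i<s$. Examples are $R$, $K$ and $D$. The following standard formula is our only probabilistic tool.

\begin{lemma}[Compensation]\label{lem:comp}
For predictable $h$, not depending on $x$ in the second identity,
\[
\E\sum_i\delta_ih(X_i,V_i)=\int\E[Rh]\dd\Lambda_F,\qquad
\E\sum_i(1-\delta_i)h(V_i)=\int\E[Rh]\dd\Lambda_G,
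\]
provided that $h\ge0$ or that the right-hand side is finite for $|h|$.
\end{lemma}

\begin{proof}
It suffices to take $h\ge0$. Let $h_i$ be $h$ evaluated with observation $i$ left off the list. It is independent of that observation and equals $h$ for $s\le V_i$. Hence
\[
\E[\delta_ih(X_i,V_i)]=\int\E[h_i]\,\bG\dd F=\int\E[h_i]\,\bH\dd\Lambda_F=\int\E\big[1\{V_i\ge s\}h\big]\dd\Lambda_F .
\]
Sum over $i$. For the second identity, exchange the roles of $F$ and $G$.
\end{proof}

The next lemma is the heart of the proof.

\begin{lemma}[Weights]\label{lem:weights}
At every $s\ge1$, both $\E[RD^2]$ and $\E[K^2;R=1]$ are at most
\[
6\,\omega\min\{\bF,\omega\}=6\bF g/k .
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:three}
\E K\ge\bF,\qquad
\E\Big[\frac{K^2\,1\{R>0\}}{R+1}\Big]\le\omega\bF,\qquad
\E\Big[\frac{K^2}{(R+1)(R+2)}\Big]\le\omega^2 .
\end{equation}
The first of these is classical \cite{gill80}. Call the three processes $\xi_0,\xi_1,\xi_2$ and their means $u_0,u_1,u_2$. The processes move only at observations. On passing one at which $R=j\ge1$, they are multiplied by the following factors, except that $\xi_1$ drops to zero when $j=1$:
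\[
\begin{array}{c|l|l}
 &\text{uncensored}&\text{censored}\\ \hline
\xi_0&1-1/j&1\\
\xi_1&(1-1/j)^2(1+1/j)\le1-1/j&1+1/j\\
\xi_2&(1-1/j)^2(1+2/j)\le1&1+2/j
\end{array}
\]
Write each increment as a sum of jumps and apply Lemma \ref{lem:comp}. The means are then continuous and of locally finite variation, and the factor $R$ in the lemma cancels the denominators $j$:
\[
\dd u_0=-\E[K;R>0]\dd\Lambda_F\ge-u_0\dd\Lambda_F,\qquad
\dd u_1\le u_1(\dd\Lambda_G-\dd\Lambda_F),\qquad
\dd u_2\le2u_2\dd\Lambda_G .
\]
So $u_0/\bF$ is nondecreasing, while $u_1\bG/\bF$ and $u_2\bG^2$ are nonincreasing. Since $u_0(1)=1$, $u_1(1)\le1/k$ and $u_2(1)\le1/k^2$, this proves \eqref{eq:three}.

From \eqref{eq:three} we read off $\E[K^2;R=1]\le\min\{2\omega\bF,6\omega^2\}$. We also get $\E[K^2;R=0]\le2\omega^2$, whence $\E[K;R>0]\ge\bF-\sqrt2\,\omega$. Next, as $\E R=k\bH=\bF/\omega$,
\[
\E[RD^2]=\E[K^2/R;R>0]-2\omega\,\E[K;R>0]+\omega\bF .
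\]
For $R\ge1$ we have $1/R\le2/(R+1)$, so this is at most $3\omega\bF$. We also have $1/R\le1/(R+1)+3/((R+1)(R+2))$, so it is at most
\[
(\omega\bF+3\omega^2)-2\omega(\bF-\sqrt2\,\omega)+\omega\bF=(3+2\sqrt2)\,\omega^2\le6\omega^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
Following \cite{RW,EJ}, centre $\varphi$ at its mean beyond the current level:
\[
m(s)=\frac1{\bF(s)}\int_s^\infty\varphi\dd F,\qquad\tp(x,s)=\varphi(x,s)-m(s).
\]
The function $m$ is continuous and of locally finite variation, with $\dd m=-\tp\dd\Lambda_F$. Let $T=\max_iV_i$ and fix $b>1$.

\medskip\noindent\emph{Step 1: the exact remainder.}
The definitions give $\gamma_0=1/\bG$, $\gamma_1=m/\bG$ and $\gamma_2(y)=\int_1^ym\dd(1/\bG)$. Integrating by parts, $\gamma_1(y)-\gamma_2(y)=m(1)+\int_1^y\dd m/\bG$. The average in \eqref{eq:r} is therefore
\begin{equation}\label{eq:linear}
m(1)+\sum_i\Big\{\delta_i\,\omega(V_i)\tp(X_i,V_i)+\int_1^{V_i}\omega\dd m\Big\}.
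\end{equation}
The weights are the downward jumps of $K$, so another integration by parts gives
\[
K(T+)m(T)=m(1)+\int_1^TK\dd m-\sum_i\delta_i\frac{K(V_i)}{R(V_i)}m(V_i).
\]
Here $\int_1^TK\dd m=\sum_i\int_1^{V_i}(K/R)\dd m$. Thus $S(\varphi)+K(T+)m(T)$ is exactly \eqref{eq:linear} with $K/R$ in place of $\omega$. Subtracting, we find that on $\{T<b\}$
\begin{equation}\label{eq:exact}
r=I(b)-K(T+)m(T),\qquad
I(s)=\sum_{i:V_i<s}\delta_iD(V_i)\tp(X_i,V_i)-\int_1^sRD\tp\dd\Lambda_F .
\end{equation}

\medskip\noindent\emph{Step 2: second moments.}
The process $I$ is predictable, left-continuous and of finite variation on $[1,b]$, so path by path
\[
I(b)^2=\sum_{i:V_i<b}\delta_i\big(D^2\tp^2+2ID\tp\big)(X_i,V_i)-2\int_1^bRID\tp\dd\Lambda_F .
\]
The two terms containing $I$ cancel in expectation by Lemma \ref{lem:comp}. The lemma applies because on $[1,b]$ the process $D$ is bounded and $\tp$ is $\Lambda_F$-integrable, so that $\sup_{s\le b}|I(s)|$ has finite mean. By Lemma \ref{lem:weights},
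\begin{equation}\label{eq:first}
k\,\E I(b)^2=k\int_1^b\E[RD^2]\,\tp^2\dd\Lambda_F\le6\int_1^bg\tp^2\dd F .
\end{equation}
Further, $K(T+)$ equals $K(T)$ if the largest observation is censored, and zero otherwise. That observation is the only one with $R(V_i)=1$, so the same two lemmas give
\begin{equation}\label{eq:second}
k\,\E\big[K(T+)^2m(T)^2;T<b\big]=k\int_1^b\E[K^2;R=1]\,m^2\dd\Lambda_G\le6\int_1^b\bF m^2\dd g .
\end{equation}
In the last step we used $g\dd\Lambda_G\le\dd g$, which holds because $g\bG$ is nondecreasing.

\medskip\noindent\emph{Step 3: adding up.}
We may assume that $\int_1^b\varphi^2\dd F<\infty$, since $g\ge1/k$. The formula for $\dd m$ yields $\dd(\bF m^2)=(\tp^2-\varphi^2)\dd F$, which is the Efron--Johnstone identity in differential form. Integrate by parts in \eqref{eq:second} and add \eqref{eq:first}. The terms in $\tp^2$ cancel, and \eqref{eq:exact} gives
\begin{equation}\label{eq:local}
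\E[k\,r^2;T<b]\le12\Big\{\int_1^bg\varphi^2\dd F+g(b)\bF(b)m(b)^2\Big\}.
\end{equation}
By Jensen's inequality and the monotonicity of $g$, the last term is at most $\int_b^\infty g\varphi^2\dd F$. Let $b\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (main decomposition)}

\begin{proof}
Let $p\in\{2+\varepsilon,2\}$ be the power in the moment condition. By monotonicity, $\hat\varphi\ge\hat\varphi(w)$ on one of the intervals $[w/2,w]$ and $[w,2w]$. Convergence of the integral thus implies $\hat\varphi(w)^pw^{\beta+\varepsilon}\to0$, that is,
\begin{equation}\label{eq:envelope}
\hat\varphi(w)^2=o(w^{-\beta-\rho}),\qquad
\rho=\begin{cases}\varepsilon(2-\beta)/(2+\varepsilon),&p=2+\varepsilon,\\ \varepsilon,&p=2.\end{cases}
\end{equation}
We have $\rho>0$, except in the single case $p=2+\varepsilon$, $\beta=2$, which is treated in Appendix \ref{sec:boundary}. Decrease $\rho$ if necessary so that $0<\rho<\alpha_F$. For $\kappa\in(0,1)$ we have
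\begin{equation}\label{eq:interp}
g_k^t\le k^{-\kappa}(\bG^t)^{-1-\kappa}(\bF^t)^{-\kappa}.
\end{equation}
Apply \eqref{eq:envelope} and \eqref{eq:potterG}, and then Lemma \ref{lem:potter} in the form $w\le2\bF^t(w)^{-(\gamma_F^U+\kappa)}$. For all large $t$, all $k$ and all $w\ge1$, this gives
\[
\varphi(x,w)^2g_k^t(w)\le M_1k^{-\kappa}w^{q}\,\bF^t(w)^{-\kappa}\le M_2k^{-\kappa}\,\bF^t(w)^{-\theta},
\]
with constants $M_1,M_2$ and exponents
\[
q=(1+\kappa)(\alpha_G+\kappa)-\beta-\rho>0,\qquad\theta=q(\gamma_F^U+\kappa)+\kappa .
\]
As $\kappa\downarrow0$ we have $\theta\to1-\rho\gamma_F^U$, so we can fix $\kappa$ with $\theta<1$. By continuity, $\bF^t(w)$ is uniformly distributed under $F^t$. Hence
\[
\int\varphi^2g_k^t\dd F^t\le\frac{M_2}{1-\theta}\,k^{-\kappa}.
\]
In particular $\varphi$ is $F^t$-integrable, as $g_k^t\ge1/k$. Theorem \ref{thm:bound} now gives \eqref{eq:rate}, and Markov's inequality gives \eqref{eq:main}.
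\end{proof}

\section{The limits of the assumptions}\label{sec:edge}

\subsection{The boundary value \texorpdfstring{$\beta=2$}{beta = 2}}\label{sec:boundary}

Here \eqref{eq:envelope} only says that $\hat\varphi(w)^2w^\beta\to0$, and we use \eqref{eq:local} with a finite $b$. The envelope tends to zero, so it is nonincreasing and $|m(b)|\le\hat\varphi(b)$. Apply \eqref{eq:potterG} and Lemma \ref{lem:potter} with $\kappa$ small depending on $b$. They give a constant $M$, independent of $b$, such that for each $b$ and all large $t$
\[
\bF^t(w)\le Mw^{-\alpha_F},\qquad M^{-1}\le w^{\alpha_G}\bG^t(w)\le M,\qquad1\le w\le b.
\]
Put $\alpha=\alpha_F+\alpha_G$ and $q=\alpha_F+\alpha_G/2$. For each $\zeta>0$ there is an $M_\zeta$ such that $\hat\varphi(w)^2w^{3\alpha_G/2}\le M_\zeta+\zeta w^q$ on $[1,\infty)$. Moreover $\int(\bF^t)^{-1/2}\dd F^t=2$, and by parts
\[
\int_1^bw^q(\bF^t)^{-1/2}\dd F^t\le2+2q\int_1^bw^{q-1}\bF^t(w)^{1/2}\dd w=O(b^{\alpha/2}).
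\]
So \eqref{eq:interp} with $\kappa=1/2$ shows that $\limsup_t\int_1^bg_k^t\varphi^2\dd F^t\le k^{-1/2}b^{\alpha/2}e(b)$, where $e(b)\to0$ as $b\to\infty$ and $e$ does not depend on $k$. Since $\pr_t(T\ge b)\le k\bH^t(b)$, inequality \eqref{eq:local} yields
\[
\limsup_{t\to\infty}\pr_t(|k^{1/2}r_{k,n}|>\epsilon)\le M^2kb^{-\alpha}+\frac{12}{\epsilon^2}\Big\{k^{-1/2}b^{\alpha/2}e(b)+M^2b^\beta\hat\varphi(b)^2\Big\}.
\]
Take $b=(Lk)^{1/\alpha}$, let $k\to\infty$, and then let $L\to\infty$. This proves \eqref{eq:main}. \qed

\subsection{Counterexamples}\label{sec:counter}

This subsection justifies Remark \ref{rem:hyp} and is not used in the proofs. Let $Y$ and $C$ be independent, with $\bF(w)=w^{-a}$ and $\bG(w)=w^{-\alpha_G}$ for $w\ge1$. Let $X=(\sigma,X')$, where $\sigma$ is a fair random sign independent of $(X',Y,C)$, and take
\[
\varphi(x,w)=\sigma\,\{\bG(w)/\bF(w)\}^{1/2}.
\]
We claim that \eqref{eq:main} fails. The conditional law of $r_{k,n}$ is the same for all $t\ge1$. Since $m=0$, identity \eqref{eq:exact} reads $r=\sum_i\delta_iD(V_i)\varphi(X_i,V_i)$. If the largest observation is uncensored, its contribution to $k^{1/2}r$ has modulus
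\[
|BQ^\nu-1|/\sqrt Q,\qquad\text{where}\quad Q=k\bH(T),\quad B=k^{1-\nu}K(T),\quad\nu=\frac{\alpha_G}{a+\alpha_G}.
\]
For at least one of the two signs of that observation, $|k^{1/2}r|$ is no smaller than this. The hazards are proportional, so the ordered indicators are i.i.d.\ with mean $1-\nu$ and independent of $Q$, and $B$ is a function of these indicators. The variable $Q$ is asymptotically standard exponential. Whatever the value of $B$, either $BQ^\nu\le(4/5)^\nu$ for all $Q\in[1,2]$, or $BQ^\nu\ge(6/5)^\nu$ for all $Q\in[3,4]$. Hence $\pr_t(|k^{1/2}r|>\epsilon)$ stays bounded away from zero for some $\epsilon>0$, as claimed.

In each of the following cases, all hypotheses of Theorem \ref{thm:main} hold except the one named.

\begin{itemize}
\item \emph{The bound $\beta\le2$.} Take $X'$ constant, $\alpha_F=a$ and $\beta=\alpha_G-a>2$. With $\hat\varphi(w)=w^{-\beta/2}$, the integrand in Condition \ref{cond:phi} is $w^{-1-\varepsilon(\beta/2-1)}$, which is integrable for every $\varepsilon>0$.

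\item \emph{The second half of \eqref{eq:scales}.} Take $a=\alpha_G=1$, so that $\hat\varphi=1$. Let $X'$ equal $1$ with probability $1/2$ and be standard Pareto otherwise. If $\xi$ is an independent standard Pareto variable, direct integration shows that $Y=X'\xi^{1/2}$ is standard Pareto. Here $U_x(s)=x's^{1/2}$, so $c(x)=x'\ge1$, $\gamma_F^U=1/2$ and $\beta=-1$.

\item \emph{The first half of \eqref{eq:scales}.} Again take $a=\alpha_G=1$. Given $Y=y$, let $X'=j\in\{1,2,\dots\}$ have probability $y^{-1}(1-1/y)^{j-1}$ if $y>2$, and probability proportional to $j^{-3/2}$ if $y\le2$. For $t\ge2$, the probability $\pr(X'=j,Y>t)$ is at most $\min\{j^{-2},t^{-2}\}$, and it is asymptotic to $t^{-2}/2$. Hence $\sup_j\bF_j(t)=O(t^{-1/2})$, $\gamma_F^U=1/2$ and $\beta=-1$, and each $U_j(s)s^{-1/2}$ has a finite positive limit. Choose $\eta(j,u)=1/2+A_j1\{u\le2\}$, with $A_j$ so large that $c(j,s)=2^{-A_j}U_j(s)s^{-1/2}\le1/j$ for $s\ge2$. Then both $c(j,s)$ and $\eta(j,s)$ converge uniformly in $j$.
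\end{itemize}

\end{document}
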